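\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\KL}{D_{\operatorname{KL}}}
\newcommand{\Ropt}{R_{\mathrm{opt}}}
\newcommand{\Rseq}{R_{\mathrm{seq}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}

\title{The Reward-KL Frontier of Stable Language Model Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p$ be an autoregressive language model over $K$ tokens, and let $r$ be a reward on responses of length $m$. When $p$ is memoryless and $r$ is linear, best-of-$N$ is asymptotically equivalent to KL-constrained reinforcement learning (RL), and the optimal policy simply tilts each token. We study what happens when the tokens interact. We take $r$ to be a random polynomial of mean degree $d$ with Gaussian coefficients, and call an alignment method \emph{stable} if a vanishing perturbation of $r$ changes a vanishing fraction of its output.

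For every reference model, with no restriction on its memory, we bound the reward of all stable methods at every KL budget by an explicit function of R\'enyi entropies. For finite-order Markov models whose next-token distributions follow a Zipf-type law, the bound is the exact frontier of stable alignment, and a left-to-right tilting rule attains it. Best-of-$N$ attains the unrestricted optimum. Under Zipf's law with exponent $z\ge1$, the two frontiers coincide up to a budget of $(z/d)\log K$ nats per token and, for $d>1$, separate beyond it. Past this budget best-of-$N$ strictly outperforms every stable method, and its output is chaotic in the reward. The results hold as $m\to\infty$, to leading order in $K$.
\end{abstract}

\section{Introduction}

Alignment methods are commonly compared by the reward they gain for a given KL divergence from the reference model. By this measure best-of-$N$ does very well, and trained policies often fall short of it \citep{gao,mudgal,paes}. This raises two questions. Why is best-of-$N$ close to optimal? And can a method that does not search through exponentially many responses do as well?

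\citet{yang} answered the first question for a memoryless reference model and a linear reward. They showed that best-of-$N$ with $N=e^{m\delta}$ is asymptotically equivalent to the KL-constrained RL solution with budget $m\delta$. \citet{memory} extended this to Markov models with rewards that add over adjacent tokens; see \citet{beirami,gui,mroueh} for other guarantees. In both asymptotic settings the second question has an easy answer, because the optimal policy is itself a Markov chain and can be sampled token by token. A gap can only appear when the reward couples distant tokens.

We study the second question for a generic reward of this kind. In place of computational efficiency we impose stability under noise in the reward. This is desirable in its own right, since reward models are estimated from data, and it holds for low-degree algorithms and short runs of policy gradient. Our contributions are as follows.

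\begin{itemize}
\item We show that, for an arbitrary autoregressive reference model, no stable method exceeds an explicit reward-KL curve $\Rseq$ (Theorem~\ref{thm:converse}). The method may know the whole reward and use unlimited computation.

\item When the next-token distributions share a Zipf-type profile, we show that tilting tokens from left to right attains $\Rseq$. For finite-order Markov models a stable version of this rule attains it too, so $\Rseq$ is the frontier of stable alignment (Theorem~\ref{thm:tilt}).

\item Under the same profile assumption, and with arbitrary memory, we show that best-of-$N$ attains the optimal curve $\Ropt$ (Theorem~\ref{thm:bon}).

\item For Zipf's law we compute both curves and the budget at which they separate. Above it, best-of-$N$ and the KL-constrained RL solution are both unstable (Corollaries~\ref{cor:zipf} and~\ref{cor:chaos}).
\end{itemize}

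The closest earlier work is on spin glasses. The form of $\Rseq$ is anticipated by \citet{abm} and \citet{ho} for the continuous random energy model, which lives on a binary tree. Ho computes the value of a sequential sampler there and finds the temperature at which Gibbs sampling becomes hard. \citet{ems} introduced stable samplers and showed that they cannot approximate low-temperature Gibbs measures. These sampling lower bounds put the optimum out of reach, but do not determine what can be reached at a given KL budget. Without a KL constraint, sharp thresholds are known for overlap-concentrated algorithms \citep{hs-lip}, for low-degree algorithms in certain models \citep{wein,sellke}, and for online algorithms that search for dense subtensors \citep{gl,bgg}. The constant $2\sqrt d/(d+1)$ of \citet{bgg} reappears at the endpoint of our curve.

Our proof borrows the incremental forbidden structure of \citet{wein}, the positivity argument along a path of instances of \citet{hs-strong}, and the reduction to rigid solutions of \citet{sellke}. The word \emph{core} comes from random constraint satisfaction \citep{art}. To handle an arbitrary reference model and a KL budget, we measure rigidity against a source code for the method's own output, and then pay for the code lengths with the guessing moments of \citet{arikan}.

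\section{Problem Setup}

We fix a prompt and omit it from the notation. The reference model is $p(y)=\prod_{i\le m}p(y_i|y^{i-1})$ for $y\in[K]^m$. Logarithms are natural, $\Lambda:=\log K$, and $h_K:=\sum_{a\le K}1/a\le1+\Lambda$.

We identify a response $y$ with the set $\{(i,y_i):i\in[m]\}$, so that $|y\setminus y'|$ is the Hamming distance. A \emph{partial response} is a subset of a response.

\begin{definition}[interaction reward]
Let $\xi(s)=\sum_{k\ge1}w_ks^k$ be a polynomial with $w_k\ge0$ and $\xi(1)=1$. Let $g=(g_e)$ be independent standard Gaussians indexed by the nonempty partial responses. The reward of a partial response $x$ is
\[
r(x):=\sum_{\emptyset\ne e\subseteq x}c_{|e|}\,g_e,\qquad c_k:=\Big(mw_k\Big/\tbinom mk\Big)^{1/2}.
\]
Its \emph{mean degree} is $d:=\xi'(1)\ge1$.
\end{definition}

Thus $w_k$ is the share of the variance that comes from interactions among $k$ tokens, and the reward is linear exactly when $d=1$. We have $\E\, r(x)r(x')=V(|x\cap x'|)$, where
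\[
V(n):=v_1+\dots+v_n,\qquad v_n:=\sum_k kw_k\tbinom{n-1}{k-1}\Big/\tbinom{m-1}{k-1}.
\]
The sequence $v_n$ is nondecreasing, $v_n\le\xi'(n/m)\le d$, and $v_n-\xi'(n/m)\to0$ uniformly in $n$ as $m\to\infty$. Also $V(n)\le n$ and $V(m)=m$.

\begin{definition}[alignment method]
An alignment method assigns, for every $m$, a distribution $\mu_g$ on $[K]^m$ to each $g$, measurably. We write $Y$ for a draw from $\mu_g$. The method has \emph{budget} $\delta$ if $\limsup_m\frac1m\E\,\KL(\mu_g\|p)\le\delta$.
\end{definition}

The expectation over $g$ may be read as an average over prompts. Two methods with budget $\delta$ are of special interest. The \emph{KL-constrained RL} solution $\phi_{m\delta}$ maximizes the expected reward subject to $\KL(\cdot\|p)\le m\delta$. \emph{Best-of-$N$}, with $N=\lfloor e^{m\delta}\rfloor$, returns the best of $N$ independent draws from $p$. Its law satisfies $\pi_N\le Np$, so it meets the same constraint.

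\begin{definition}[stability]
For $t>0$ let $g'=e^{-t}g+\sqrt{1-e^{-2t}}\,\tilde g$, where $\tilde g$ is an independent copy of $g$. A \emph{$t$-coupling} of a method is a pair $(Y,Y')$ whose marginals given $(g,g')$ are $\mu_g$ and $\mu_{g'}$. The method is \emph{stable} if there are $t_m\to0$ with $mt_m\to\infty$, and $t_m$-couplings, such that $\frac1m\E|Y\setminus Y'|\to0$.
\end{definition}

This is a weak form of the Wasserstein stability of \citet{ems}. The perturbation changes the reward of a fixed response by about $\sqrt{2mt_m}$, which may grow arbitrarily slowly, whereas alignment gains a reward of order $m$. The following examples are verified in Appendix~\ref{app:achieve}.

\begin{lemma}[examples of stable methods]\label{lem:examples}
The following methods are stable.
\begin{enumerate}
\item[(a)] Any randomized algorithm $Y=A(g,\varpi)$ whose indicator vector $\one_Y\in\{0,1\}^{mK}$ satisfies $\E\|\one_Y-P(g,\varpi)\|^2=o(m)$, where $P$ is a polynomial of degree $o(m)$ in $g$ for each seed $\varpi$.
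\item[(b)] The product policy with logits $\vartheta\in\mathbb R^{mK}$ obtained from a deterministic $\vartheta^0$ by $o(\log m)$ regularized natural policy gradient steps $\vartheta\leftarrow(1-\tau)\vartheta+\tau\vartheta^0+\tau'\nabla$. Here $\tau,\tau'$ are constants, and $\nabla$ is the gradient of the expected reward with respect to the token probabilities.
\end{enumerate}
\end{lemma}

\section{Two Reward-KL Curves}

The reference model enters our bounds through the R\'enyi entropies of its next-token distributions.

\begin{definition}[guessing exponent]
For $\rho\ge0$ and $\sigma\ge0$, let
\[
E_0(\rho):=\sup_{i,\,y^{i-1}}\ (1+\rho)\log\sum_{a\in[K]}p(a|y^{i-1})^{1/(1+\rho)},\qquad
f(\sigma):=\inf_{\rho\ge0}\Big\{E_0(\rho)+\frac{\sigma^2}{2(1+\rho)}\Big\}.
\]
\end{definition}

The expression under the supremum is $\rho$ times the R\'enyi entropy of order $1/(1+\rho)$. Hence $E_0$ is convex, continuous and nondecreasing, and $0\le E_0(\rho)\le\rho\Lambda$. The choices $\rho=0$ and $1+\rho=\max\{1,\sigma/\sqrt{2\Lambda}\}$ give
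\begin{equation}\label{eq:f-bounds}
0\le f(\sigma)\le\min\{\sigma^2/2,\ \sigma\sqrt{2\Lambda}\}.
\end{equation}

Let $G_i(y)\in[K]$ be the rank of $y_i$ when the tokens are sorted by decreasing $p(\cdot|y^{i-1})$, with ties broken by a fixed rule. Since $G_i(y)\le\sum_a\big(p(a|y^{i-1})/p(y_i|y^{i-1})\big)^{1/(1+\rho)}$, we have the inequality of \citet{arikan}:
\begin{equation}\label{eq:arikan}
\sum_{y_i}p(y_i|y^{i-1})\,G_i(y)^\rho\le e^{E_0(\rho)}.
\end{equation}

\begin{definition}[optimal and sequential curves]
Let $\Psi(\alpha):=\int_0^1f\big(\alpha\sqrt{\xi'(s)}\big)\,ds$. For $\delta>0$, let
\[
\Ropt(\delta):=\inf_{\alpha>0}\frac{\delta+f(\alpha)}{\alpha},\qquad
\Rseq(\delta):=\inf_{\alpha>0}\frac{\delta+\Psi(\alpha)}{\alpha}.
\]
\end{definition}

Since $\int_0^1\xi'=1$, the only difference between the curves is that $\Ropt$ uses a single R\'enyi order, while $\Rseq$ minimizes over the order separately at each $s$. In particular $\Rseq\le\Ropt$, with equality for linear rewards.

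\begin{lemma}[upper bound for all methods]\label{lem:all}
Every method with budget $\delta$ satisfies $\limsup_m\frac1m\E\,r(Y)\le\Ropt(\delta)$.
\end{lemma}
\begin{proof}
Let $Z=\sum_yp(y)e^{\alpha r(y)}$ and $\lambda=1/(1+\rho)$. The Gibbs variational principle, Jensen's inequality and the subadditivity of $u\mapsto u^\lambda$ give
\[
\alpha\E\,r(Y)-\E\,\KL(\mu_g\|p)\le\E\log Z\le\frac1\lambda\log\sum_yp(y)^\lambda\,\E e^{\lambda\alpha r(y)}\le mE_0(\rho)+\frac{m\lambda\alpha^2}2 .
\]
Now optimize over $\rho$ and $\alpha$.
\end{proof}

\section{Main Results}

Throughout, $m\to\infty$ with $K$, $\xi$ and the next-token distributions fixed. At budgets of order $\Lambda$ the natural scale of the reward per token is $\sqrt\Lambda$, and all our error terms are $o(\sqrt\Lambda)$.

\subsection{Stable Alignment}

Our main theorem makes no assumption on the reference model.

\begin{theorem}[converse for stable methods]\label{thm:converse}
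For every $\xi$ and $\epsilon_0>0$ there is $K_0$ with the following property. For all $K\ge K_0$, all reference models $p$ and all $\delta>0$, every stable method with budget $\delta$ satisfies
\[
\limsup_{m\to\infty}\frac1m\E\,r(Y)\le\Rseq(\delta)+\epsilon_0\sqrt{\log K}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Suppose a block of tokens takes $h$ nats to describe and its contribution to the reward has variance $\sigma^2$. A search over that block typically gains at most $\sigma\sqrt{2h}$. A \emph{core} is a partial response in which every small block contributes noticeably more than this.

We first show that the output of a stable method contains no large core. Otherwise we could follow the cores along a long path of slowly changing rewards. Each time they acquire a block of new tokens, an event occurs whose cost exceeds the entropy of the block, so this happens only a bounded number of times. The cores therefore stay inside one set of $O(m)$ position-token pairs. No set this small can serve many nearly independent rewards.

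A response with no large core can be taken apart block by block, each block contributing at most about $\sigma\sqrt{2h}$. The order of removal depends on the reward, but it costs only $O(m)$ nats to specify, which is small compared with $m\Lambda$. We bound the description lengths by logarithms of ranks and apply \eqref{eq:arikan}, with a separate $\rho$ for each block. The full proof is in Appendix~\ref{app:converse}.
\end{proof}

To match the bound we assume that all contexts are equally uncertain.

\begin{assumption}[common rank profile]\label{ass:profile}
In every context, the sorted next-token probabilities are the same numbers $q_1\ge\dots\ge q_K>0$. Moreover $q_a=e^{-\omega(\log a)}$ for a continuous, convex and nondecreasing function $\omega$ on $[0,\Lambda]$.
\end{assumption}

This covers the uniform law, Zipf's law $q_a\propto a^{-z}$, and the Zipf--Mandelbrot law $q_a\propto(a+a_0)^{-z}$ with $a_0\ge0$. Which token holds which rank may depend on the entire context in any way.

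\begin{definition}[staged tilt]
Let $\alpha\ge0$ and $b\in[m]$, and put $m_j=\lfloor jm/b\rfloor$. For $i=1,\dots,m$, with $m_j<i\le m_{j+1}$, the $b$-stage tilt draws $Y_i=a$ with probability proportional to
\[
p(a|Y^{i-1})\,e^{\alpha S_i(a)},\qquad S_i(a):=r\big(Y^{m_j}\cup\{(i,a)\}\big)-r(Y^{m_j}).
\]
For $b=m$ we call it the \emph{tokenwise tilt}.
\end{definition}

The tokenwise tilt is a form of reward-guided decoding \citep{deng,mudgal}. It computes $mK$ scores and never looks ahead.

\begin{theorem}[tilting attains the sequential curve]\label{thm:tilt}
Let Assumption~\ref{ass:profile} hold and let $\delta>0$. For a suitable $\alpha$, the tokenwise tilt has budget $\delta$ and satisfies
\[
\liminf_{m\to\infty}\frac1m\E\,r(Y)\ge\Rseq(\delta)-C\log(2+\Lambda),
\]
where $C$ is an absolute constant. The same is true of the $b$-stage tilt for any fixed $b\ge\sqrt{2d\Lambda}$. If $p$ is a Markov model of finite order, the $b$-stage tilt with fixed $b$ is stable.
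\end{theorem}

The proof is in Appendix~\ref{app:achieve}. For Markov models satisfying Assumption~\ref{ass:profile}, Theorems~\ref{thm:converse} and~\ref{thm:tilt} show that the best reward of a stable method is $\Rseq(\delta)+o(\sqrt\Lambda)$, uniformly in the model and the budget. With unbounded memory, they show that no stable method improves on the tokenwise tilt to leading order.

\subsection{Best-of-$N$ Alignment}

Interactions do not hurt best-of-$N$.

\begin{theorem}[best-of-$N$ attains the optimal curve]\label{thm:bon}
Let Assumption~\ref{ass:profile} hold, let $\delta>0$, and let $Y\sim\pi_N$ with $N=\lfloor e^{m\delta}\rfloor$. Put $\underline R=\Ropt(\delta)-C\log(2+\Lambda)$, where $C$ is an absolute constant. Then
\[
\Prb\big(r(Y)\ge m\underline R\big)\to1,\qquad \liminf_{m\to\infty}\frac1m\E\,r(Y)\ge\underline R .
\]
\end{theorem}

The proof, in Appendix~\ref{app:bon}, compares $r$ with a linear reward. Since $\phi_{m\delta}$ is at least as good as $\pi_N$, Lemma~\ref{lem:all} shows that both have reward $\Ropt(\delta)+o(\sqrt\Lambda)$ per token. We now compare the two curves.

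\begin{corollary}[phase transition under Zipf's law]\label{cor:zipf}
Let Assumption~\ref{ass:profile} hold with $q_a\propto a^{-z}$, $z\ge0$. Let $\bar z=\max\{z,1\}$ and $\delta=\theta\bar z\Lambda$ with $\theta>0$. As $K\to\infty$,
\[
\frac{\Ropt(\delta)}{\sqrt{2\Lambda}}\to\sqrt{\min\{\theta,1\}},\qquad
\frac{\Rseq(\delta)}{\sqrt{2\Lambda}}\to\max\Big\{\int_0^1\!\sqrt{\xi'(s)c(s)}\,ds:\ 0\le c\le1,\ \int_0^1\!c\le\theta\Big\}.
\]
If $d>1$, the two limits are equal if and only if $\theta\le1/d$.
\end{corollary}

Here $c(s)$ is the budget spent at relative position $s$. Later tokens have more to interact with, so the ideal allocation is $c=\theta\xi'$. It stops being feasible when the last token is asked to absorb more than the vocabulary allows.

\begin{example}[rewards of a single degree]
Let $\xi(s)=s^2$. In units of $\sqrt{2\Lambda}$, best-of-$N$ earns $\sqrt\theta$ for $\theta\le1$. The sequential curve equals $\sqrt\theta$ for $\theta\le\frac12$, and equals $\frac23\big(\sqrt2-(1-\theta)^{3/2}\big)$ for $\frac12\le\theta\le1$. For $\xi(s)=s^d$ and $\theta=1$, stable methods earn at most a fraction $2\sqrt d/(d+1)$ of the reward of best-of-$N$. This fraction tends to zero as $d$ grows.
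\end{example}

\begin{corollary}[chaos above the critical budget]\label{cor:chaos}
In the setting of Corollary~\ref{cor:zipf}, let $d>1$ and $\theta>1/d$. There is $\eta_0>0$ such that the following holds for all large $K$. The KL-constrained RL solution is not stable. Moreover, for all $t_m\to0$ with $mt_m\to\infty$ and all $t_m$-couplings of best-of-$N$,
\[
\Prb\big(|Y\setminus Y'|\le\eta_0m\big)\to0 .
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:bon}.

\section{Concluding Remarks}

For linear rewards, best-of-$N$, KL-constrained RL and tokenwise tilting trace the same reward-KL curve. Under Zipf's law we have shown that this agreement survives interactions up to a critical budget, which is inversely proportional to the degree of the reward. Beyond it the first two methods still agree, but no stable method can follow them. For Markov reference models we determined the exact leading-order loss.

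The results have limits. The reward is random, the budget grows linearly in $m$, and $K_0$ is far larger than a real vocabulary, so they make no numerical prediction for present experiments. We have not shown that long runs of RL on neural policies are stable. A bound for stable methods is also not a complexity lower bound \citep{ls}, although we conjecture that Theorem~\ref{thm:converse} holds for all polynomial-time methods. Finally, the supremum in $E_0$ can be wasteful when contexts differ in entropy, and the exact frontier in that case remains open.

\appendix

\section{Proof of the Converse for Stable Methods}\label{app:converse}

Fix $\gamma\in(0,1)$ and set
\begin{gather*}
J=\Big\lceil\frac{64d}{\gamma^3}\Big\rceil,\qquad \eps=\frac1J,\qquad \kappa=\frac{\gamma\eps^3}4,\qquad \bar\kappa=\frac{\gamma\eps^2}2,\qquad \eta=\frac{\kappa^2}{81d},\\
L=\Big\lceil\frac{16d}{\gamma^2\eps^2}\Big\rceil,\qquad M=\Big\lceil\frac{32d(L+1)}{\gamma^3}\Big\rceil .
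\end{gather*}
Note that $(J+1)\kappa\le\bar\kappa\le\gamma^2/4$ and $\eta+2\eps\le\gamma$. In this appendix $K$ and $m$ are sufficiently large in terms of $\gamma$ and $\xi$ only. We repeatedly use the bound $\Prb(X\ge u)\le e^{-u^2/(2\operatorname{Var}X)}$ for a centered Gaussian $X$ and $u>0$.

\subsection{Description Lengths and Cores}

Fix a method, not necessarily stable. For a partial response $x$ let
\[
\ell(x):=-\log\Prb(x\subseteq Y),
\]
where the probability is over both $g$ and $Y$. Thus $\ell$ is a deterministic nondecreasing set function with $\ell(\emptyset)=0$. For $z\subseteq x$ with $\ell(x)<\infty$, put
\[
h(x,z):=\ell(x)-\ell(z),\qquad \sigma(x,z)^2:=V(|x|)-V(|z|).
\]
The second quantity is the variance of $r(x)-r(z)$, and it is at most $\min\{m,\,d|x\setminus z|\}$. If $z$ and the positions of $x\setminus z$ are fixed, then $e^{-h(x,z)}$ is a conditional probability, so
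\begin{equation}\label{eq:kraft}
\sum_{\text{tokens of }x\setminus z}e^{-h(x,z)}=1 .
\end{equation}

Call a response $y$ \emph{typical} if $\ell(y)<\infty$ and, for all $z\subseteq x\subseteq y$,
\begin{align}
h(x,z)&\le|x\setminus z|\Lambda+3m,\label{eq:typ1}\\
h(y,x)&\le\sum_{(i,y_i)\in y\setminus x}\log G_i(y)+m(3+\log h_K).\label{eq:typ2}
\end{align}

\begin{lemma}[typicality]\label{lem:typical}
$Y$ is typical with probability at least $1-e^{-m}$.
\end{lemma}
\begin{proof}
Let $A,B\subseteq[m]$ be disjoint, let $\nu(y_B|y_A)$ be the conditional law of $Y_B$ given $Y_A$, and let $Q(y_B|y_A)$ be any probability kernel. Then $\nu(Y_B|Y_A)<e^{-3m}Q(Y_B|Y_A)$ has probability at most $e^{-3m}$.

For \eqref{eq:typ1}, take $Q$ uniform. For \eqref{eq:typ2}, take $A=[m]\setminus B$ and $Q=\prod_{i\in B}(h_KG_i(y))^{-1}$. This is a probability kernel, as one sees by summing out the positions of $B$ from right to left. A union bound gives $(3^m+2^m)e^{-3m}\le e^{-m}$.
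\end{proof}

\begin{definition}[core]
A partial response $x$ with $\ell(x)<\infty$ is an \emph{$s$-core} for $r$ if every $z\subseteq x$ with $|x\setminus z|\le\gamma m$ satisfies
\begin{equation}\label{eq:core}
r(x)-r(z)\ge\sigma(x,z)\sqrt{2h(x,z)}+\big(\gamma|x\setminus z|-sm\big)\sqrt\Lambda .
\end{equation}
It is \emph{large} if $|x|\ge\gamma m$.
\end{definition}

An $s$-core is also an $s'$-core for every $s'\ge s$.

\begin{lemma}[cores survive small changes]\label{lem:robust}
Let $g'$ be the perturbation of $g$ at a noise level of at most $\eta$, and let $r'$ be its reward. With probability at least $1-e^{-m}$, the following holds for all $s$. If $x$ is an $s$-core for $r$ contained in a typical response, and $x'\subseteq x$ has $|x\setminus x'|\le\eta m$, then $x'$ is an $(s+\kappa)$-core for $r'$.
\end{lemma}
\begin{proof}
For any $x'\subseteq x$ with $|x\setminus x'|\le\eta m$, the variance of $r(x)-r'(x')$ is at most $d\eta m+2\eta m\le3d\eta m$. There are $(2K+1)^m$ nested pairs of partial responses. So, except with probability $2(2K+1)^mK^{-2m}\le e^{-m}$, all such pairs satisfy
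\[
|r(x)-r'(x')|\le2\sqrt{3d\eta}\;m\sqrt\Lambda .
\]
Now take $x,x'$ as in the statement and $B\subseteq x'$ with $|B|\le\gamma m$. Let $z=x\setminus B$ and $z'=x'\setminus B$. Then
\[
r'(x')-r'(z')\ge r(x)-r(z)-4\sqrt{3d\eta}\;m\sqrt\Lambda .
\]
Since $v_n$ is nondecreasing, $\sigma(x',z')\le\sigma(x,z)\le\sqrt m$. By the monotonicity of $\ell$, \eqref{eq:typ1} and $\eta\Lambda\ge3$,
\[
h(x',z')\le h(x,z)+h(z,z')\le h(x,z)+2\eta m\Lambda .
\]
Hence the first term on the right of \eqref{eq:core} grows by at most $2\sqrt\eta\,m\sqrt\Lambda$. The claim follows because $4\sqrt{3d\eta}+2\sqrt\eta\le9\sqrt{d\eta}=\kappa$.
\end{proof}

\subsection{Stable Methods Do Not Produce Large Cores}

Let $1/m\le t\le\eta/2$ and $T=M\lceil1/t\rceil$. Let $g^0,\dots,g^T$ be the stationary Gaussian Markov chain in which each term is the perturbation of the previous one at level $2t$. Different coordinates $e$ evolve independently. Write $r^n$ for the reward of $g^n$.

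A \emph{ladder} consists of a response $C_0$, times $n_1,\dots,n_L\in\{0,\dots,T\}$, and partial responses $x_1,\dots,x_L$ such that, with $C_l:=C_{l-1}\cup x_l$,
\[
x_l\text{ is a $\bar\kappa$-core for }r^{n_l},\qquad \eps^2m<|x_l\setminus C_{l-1}|\le\gamma m\qquad(l\in[L]).
\]

\begin{lemma}[cores cannot keep acquiring new tokens]\label{lem:ladder}
A ladder exists with probability at most $(T+1)^Le^{-m}$.
\end{lemma}
\begin{proof}
Fix a candidate that meets the size constraints, and let $z_l=x_l\cap C_{l-1}$ and $B_l=x_l\setminus C_{l-1}$. Since $\bar\kappa m\le\gamma|B_l|/2$, the core property requires
\[
r^{n_l}(x_l)-r^{n_l}(z_l)\ge\sigma(x_l,z_l)\sqrt{2h(x_l,z_l)}+\tfrac12\gamma|B_l|\sqrt\Lambda .
\]
As $\sigma(x_l,z_l)^2\le d|B_l|$, this event has probability at most $e^{-h(x_l,z_l)}K^{-\gamma^2\eps^2m/(8d)}$. It depends only on coordinates $e$ with $e\subseteq C_l$ and $e\not\subseteq C_{l-1}$. These sets of coordinates are disjoint for different $l$, so the $L$ events are independent.

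We sum over candidates, starting from $l=L$. Given $C_{l-1}$, there are $T+1$ choices of $n_l$, at most $2^{Lm}$ choices of $z_l$, and at most $2^m$ choices for the positions of $B_l$. The sum over the tokens of $B_l$ is bounded by \eqref{eq:kraft}. Finally there are $K^m$ choices of $C_0$. The expected number of ladders is therefore at most
\[
K^m\Big[(T+1)\,2^{(L+1)m}K^{-\gamma^2\eps^2m/(8d)}\Big]^L\le(T+1)^L\,2^{L(L+1)m}K^{-m}\le(T+1)^Le^{-m}.\qedhere
\]
\end{proof}

A \emph{trap} is a union $C$ of at most $L$ partial responses such that, for every $n\le T$, some large $\bar\kappa$-core $x$ for $r^n$ has $|x\setminus C|\le2\eps m$.

\begin{lemma}[cores cannot stay in a small set]\label{lem:trap}
A trap exists with probability at most $e^{-m}$.
\end{lemma}
\begin{proof}
Suppose $C$ is a trap. For $k\in[M]$, let $x_k$ be its core at time $n_k=k\lceil1/t\rceil$, and choose $z_k\subseteq x_k$ with $|x_k\setminus z_k|=\lfloor\gamma m\rfloor$. By \eqref{eq:core},
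\[
D_k:=r^{n_k}(x_k)-r^{n_k}(z_k)\ge\tfrac12\gamma^2m\sqrt\Lambda .
\]
For fixed sets $x_k,z_k$ we have $\operatorname{Cov}(D_k,D_{k'})\le e^{-2|k-k'|}d\gamma m$, so $\sum_kD_k$ has variance at most $2Md\gamma m$. All $M$ inequalities therefore hold with probability at most $K^{-M\gamma^3m/(16d)}$.

There are at most $(2K)^{Lm}$ choices of $C$. Given $C$, each pair $(x_k,z_k)$ has at most $2^{(L+2)m}K^{2\eps m}$ choices. Since $2\eps\le\gamma^3/(32d)$, the union bound is at most
\[
2^{Lm+M(L+2)m}\,K^{Lm-M\gamma^3m/(32d)}\le2^{Lm+M(L+2)m}K^{-m}\le e^{-m}.\qedhere
\]
\end{proof}

\begin{lemma}[large cores force instability]\label{lem:unstable}
For every method, every $t\in[1/m,\eta/2]$ and every $t$-coupling,
\[
\Prb\big(Y\text{ is typical},\ Y\text{ contains a large $\kappa$-core for }r,\ |Y\setminus Y'|\le\eta m/2\big)\le Je^{-mt/(8M)}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: levels.} To each pair $(g,y)$ we attach a level $j$ and a family $\mc F$ of cores contained in $y$. Start with $j=1$ and $\mc F=\emptyset$. While some $(j+1)\kappa$-core in $y$ has more than $\eps m$ elements outside $\bigcup\mc F$, add the first such core (in a fixed order) to $\mc F$ and increase $j$ by one. There are fewer than $1/\eps=J$ additions. At the end,
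\begin{itemize}
\item[(i)] $j\le J$, $|\mc F|<J$, and every member of $\mc F$ is a $j\kappa$-core;
\item[(ii)] every $(j+1)\kappa$-core in $y$ has at most $\eps m$ elements outside $\bigcup\mc F$.
\end{itemize}
Fix $j\in[J]$. Let $\mc A$ be the event in the lemma intersected with the event that $(g,Y)$ has level $j$, and let $\beta=\Prb(\mc A)$. It suffices to show that $\beta\le e^{-mt/(8M)}$.

\emph{Step 2: a path at a constant level.} Write $X=(g,Y)$ and $X'=(g',Y')$. Build a Markov chain $X_0,X'_0,X_1,X'_1,\dots,X_T$ by drawing $X_0$ from the law of $X$, and then alternately using the conditional law of $X'$ given $X$ and of $X$ given $X'$. Write $X_n=(g^n,Y_{(n)})$. In a $t$-coupling, $g'$ is independent of $Y$ given $g$, and $g$ is independent of $Y'$ given $g'$. Hence $(g^n)$ is the Gaussian chain considered above.

Let $\mc G$ be the event that $\mc A$ holds for all $2T$ pairs $(X_n,X_n')$ and $(X_{n+1},X_n')$. Define an operator from $L^2(X)$ to $L^2(X')$ by $\mathsf Bu=\E[\one_{\mc A}\,u(X)\mid X']$. Jensen's inequality for the spectral measure of the positive operator $\mathsf B^*\mathsf B$ gives
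\begin{equation}\label{eq:path}
\Prb(\mc G)=\langle1,(\mathsf B^*\mathsf B)^T1\rangle\ge\|\mathsf B1\|^{2T}\ge\beta^{2T}.
\end{equation}

\emph{Step 3: such a path yields a ladder or a trap.} Suppose that $\mc G$ holds, and that the conclusion of Lemma~\ref{lem:robust} holds for $(r,r')=(r^{n+1},r^n)$ for every $n<T$. Let $\mc F_n$ be the family of $X_n$. We grow a set $C$, starting from $Y_{(0)}$, so that after time $n$ is processed,
\begin{equation}\label{eq:invariant}
|x\setminus C|\le\eps^2m\quad\text{for all }x\in\mc F_n .
\end{equation}
This holds for $n=0$. By (i) and (ii), it implies
\begin{equation}\label{eq:covered}
|x\setminus C|\le\eps m+J\eps^2m=2\eps m\quad\text{for every $(j+1)\kappa$-core $x\subseteq Y_{(n)}$ for $r^n$.}
\end{equation}

To process time $n+1$, take the members $x$ of $\mc F_{n+1}$ one at a time. Each is a $j\kappa$-core for $r^{n+1}$, and $|x\setminus Y_{(n)}|\le\eta m$. By Lemma~\ref{lem:robust}, $x\cap Y_{(n)}$ is a $(j+1)\kappa$-core for $r^n$. So \eqref{eq:covered} gives
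\[
|x\setminus C|\le(\eta+2\eps)m\le\gamma m .
\]
If $|x\setminus C|>\eps^2m$, replace $C$ by $C\cup x$. This establishes \eqref{eq:invariant} at time $n+1$.

If at least $L$ replacements occur in total, the first $L$ form a ladder. Otherwise the final $C$ is a union of at most $L$ partial responses. Every $Y_{(n)}$ contains a large $\kappa$-core, so by \eqref{eq:covered} the set $C$ is a trap.

\emph{Step 4: conclusion.} The chain $(g^n)$ is reversible, so Lemma~\ref{lem:robust} applies to each of the $T$ pairs in Step 3. Together with \eqref{eq:path} and Lemmas~\ref{lem:ladder} and~\ref{lem:trap}, this gives
\[
\beta^{2T}\le\big(T+(T+1)^L+1\big)e^{-m}\le e^{-m/2},
\]
where we used $T\le2M/t\le2Mm$. Hence $\beta\le e^{-m/(4T)}\le e^{-mt/(8M)}$.
\end{proof}

\subsection{Responses without Large Cores}

Let $\mc P_g$ be the set of typical responses that contain no large $\kappa$-core for $r$. Let $\mc U$ be the event that $|r(x)|\le2\sqrt{|x|\,m\Lambda}$ for all partial responses $x$. Since $V(n)\le n$, we have $\Prb(\mc U^c)\le2(K+1)^mK^{-2m}\le e^{-m}$.

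\begin{lemma}[partition function without cores]\label{lem:peel}
Let $\delta>0$ and $R_*=\Rseq(\delta)+8d\sqrt{\gamma\Lambda}$. There is $\alpha>0$, independent of $m$, such that $\alpha R_*\ge\delta$ and
\[
\E\Big[\one_{\mc U}\sum_{y\in\mc P_g}p(y)e^{\alpha r(y)}\Big]\le e^{m(\alpha R_*-\delta)}.
\]
\end{lemma}
\begin{proof}
Let $\alpha>0$ be arbitrary for now.

\emph{Step 1: peeling.} Suppose that $\mc U$ holds and $y\in\mc P_g$. Every subset of $y$ of size at least $\gamma m$ violates \eqref{eq:core}, with $s=\kappa$, for some proper subset $z$. So there is a chain $y=x_0\supsetneq x_1\supsetneq\dots\supsetneq x_n$ with $|x_n|<\gamma m$ and
\begin{equation}\label{eq:peel}
D_k:=r(x_{k-1})-r(x_k)<\sigma_k\sqrt{2\ell_k}+\big(\gamma|B_k|-\kappa m\big)\sqrt\Lambda .
\end{equation}
Here $B_k$ is the set of positions of $x_{k-1}\setminus x_k$, with $|B_k|\le\gamma m$, and $\sigma_k=\sigma(x_{k-1},x_k)$ and $\ell_k=h(x_{k-1},x_k)$.

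By Cauchy--Schwarz and \eqref{eq:typ1}, $\sum_k\sigma_k\sqrt{2\ell_k}\le\sqrt{2m\ell(y)}\le2m\sqrt\Lambda$. On $\mc U$ we have $\sum_kD_k\ge-4m\sqrt\Lambda$. Summing \eqref{eq:peel} therefore gives $n\le7/\kappa$. Hence the sequence $\mc B=(B_1,\dots,B_n)$ takes at most $(1+7/\kappa)^m\le K^{\gamma m}$ values.

\emph{Step 2: a R\'enyi order for each block.} Put $\bar\rho=\alpha/(\gamma\sqrt\Lambda)$ and $\bar v_k=\sigma_k^2/|B_k|$. Let $\rho_k$ be the smallest minimizer of $E_0(\rho)+\alpha^2\bar v_k/(2(1+\rho))$ over $[0,\bar\rho]$, and let $\lambda_k=1/(1+\rho_k)$. These numbers depend only on $\mc B$. Since $E_0$ is nondecreasing, the restriction to $\rho\le\bar\rho$ costs at most $\alpha^2d/(2\bar\rho)$, so
\begin{equation}\label{eq:rho}
E_0(\rho_k)+\tfrac12\lambda_k\alpha^2\bar v_k\le f(\alpha\sqrt{\bar v_k})+\tfrac12\gamma d\alpha\sqrt\Lambda .
\end{equation}

The sequence $\bar v_k$ is nonincreasing. Adding the optimality inequalities of two indices gives $(\bar v_k-\bar v_{k'})(\lambda_k-\lambda_{k'})\le0$, so $\rho_k$ is nonincreasing as well. The partial sums $\ell_1+\dots+\ell_k=h(y,x_k)$ are bounded by \eqref{eq:typ2}. Summation by parts, together with $3+\log h_K\le\gamma^2\Lambda$, now gives
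\begin{equation}\label{eq:abel}
\sum_k\rho_k\ell_k\le\sum_k\rho_k\sum_{i\in B_k}\log G_i(y)+\gamma\alpha m\sqrt\Lambda .
\end{equation}

\emph{Step 3: the exponential moment.} Write $\alpha D_k=\lambda_k\alpha D_k+(1-\lambda_k)\alpha D_k$. Bound the second term by \eqref{eq:peel} and the inequality $\alpha\sigma_k\sqrt{2\ell_k}\le\frac12\lambda_k\alpha^2\sigma_k^2+\ell_k/\lambda_k$. Since $(1-\lambda_k)/\lambda_k=\rho_k$, we get
\[
\alpha D_k\le\lambda_k\alpha D_k+\tfrac12\lambda_k(1-\lambda_k)\alpha^2\sigma_k^2+\rho_k\ell_k+\gamma\alpha|B_k|\sqrt\Lambda .
\]
Sum over $k$, and use \eqref{eq:abel} and $r(x_n)\le2\sqrt\gamma\,m\sqrt\Lambda$. This yields $e^{\alpha r(y)}\le e^{4\sqrt\gamma\,\alpha m\sqrt\Lambda}\,W_{\mc B}(y)$, where
\[
W_{\mc B}(y):=\prod_k\Big[\exp\big(\lambda_k\alpha D_k+\tfrac12\lambda_k(1-\lambda_k)\alpha^2\sigma_k^2\big)\prod_{i\in B_k}G_i(y)^{\rho_k}\Big].
\]

For a fixed $\mc B$, this expression is defined for every response $y$. For fixed $\mc B$ and $y$, the $D_k$ involve disjoint sets of coordinates, so they are independent centered Gaussians with variances $\sigma_k^2$. Take the expectation, and then sum out $y$ from right to left using \eqref{eq:arikan}:
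\begin{equation}\label{eq:moment}
\log\E\sum_yp(y)W_{\mc B}(y)\le\sum_k|B_k|\Big(E_0(\rho_k)+\tfrac12\lambda_k\alpha^2\bar v_k\Big).
\end{equation}
For $|x_k|/m\le s\le|x_{k-1}|/m$ we have $\bar v_k\le\xi'(\min\{1,s+\gamma\})$. Since $f$ is nondecreasing, \eqref{eq:f-bounds} gives
\[
\sum_k|B_k|f(\alpha\sqrt{\bar v_k})\le m\Psi(\alpha)+\gamma m\alpha\sqrt{2d\Lambda}.
\]
Combine this with \eqref{eq:rho} and \eqref{eq:moment}, and sum over $\mc B$. As $4\sqrt\gamma+\frac12\gamma d+\gamma\sqrt{2d}\le6d\sqrt\gamma$, we obtain
\[
\frac1m\log\E\Big[\one_{\mc U}\sum_{y\in\mc P_g}p(y)e^{\alpha r(y)}\Big]\le\Gamma(\alpha):=\Psi(\alpha)+\gamma\Lambda+6d\alpha\sqrt{\gamma\Lambda}.
\]

\emph{Step 4: the choice of $\alpha$.} Let $\alpha_0=\sqrt{\gamma\Lambda}$. For $\alpha\ge\alpha_0$ we have $\gamma\Lambda/\alpha\le\alpha_0$. For $\alpha<\alpha_0$, the bounds \eqref{eq:f-bounds} give
\[
\frac{\delta+\Psi(\alpha_0)}{\alpha_0}\le\frac{\delta+\Psi(\alpha)}{\alpha}+\frac{\alpha_0}2 .
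\]
Hence $\inf_\alpha(\delta+\Gamma(\alpha))/\alpha\le\Rseq(\delta)+(6d+\frac32)\alpha_0<R_*$. So some $\alpha$ satisfies $0\le\Gamma(\alpha)\le\alpha R_*-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Choose $\gamma$ with $8d\sqrt\gamma\le\epsilon_0$, and let $\mc E=\mc U\cap\{Y\in\mc P_g\}$. Stability and Markov's inequality give $\Prb(|Y\setminus Y'|>\eta m/2)\to0$. By Lemmas~\ref{lem:typical} and~\ref{lem:unstable}, it follows that $\Prb(\mc E)\to1$. Since $\E\max_yr(y)^2=O(m^2)$, Cauchy--Schwarz gives $\E[|r(Y)|\one_{\mc E^c}]=o(m)$.

The KL divergence of the law of $(g,Y)$ from the product of the law of $g$ and $p$ equals $\E\,\KL(\mu_g\|p)$. Apply the Gibbs variational principle to the function $\alpha r(y)\one_{\mc E}$, with $\alpha$ from Lemma~\ref{lem:peel}:
\[
\alpha\,\E[r(Y)\one_{\mc E}]\le m\delta+o(m)+\log\big(1+e^{m(\alpha R_*-\delta)}\big)\le m\alpha R_*+o(m).
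\]
Dividing by $m\alpha$ completes the proof.
\end{proof}

\section{Proofs of Properties of Tilting and Other Stable Methods}\label{app:achieve}

Under Assumption~\ref{ass:profile}, let $F(\sigma):=\E\log\sum_aq_ae^{\sigma Z_a}$, where the $Z_a$ are independent standard Gaussians. The function $F$ is smooth, convex and even, and $0\le F(\sigma)\le\sigma\sqrt{2\Lambda}$ for $\sigma\ge0$. If $A$ is drawn with probability proportional to $q_ae^{\sigma Z_a}$, then $\E Z_A=F'(\sigma)$, and the expected KL divergence of this tilt from $q$ is $\sigma F'(\sigma)-F(\sigma)$.

\begin{lemma}[one token]\label{lem:token}
There is an absolute constant $C_1$ such that $f(\sigma)\le F(\sigma)+C_1(1+\sigma)\log(2+\Lambda)$ for all $\sigma\ge0$.
\end{lemma}
\begin{proof}
We use the standard fact that $\E\max_{a\le n}Z_a\ge\sqrt{2\log(n+1)}-C_0$ for all $n\ge1$ and an absolute constant $C_0$. Let $0\le c\le\Lambda$ and $0\le u\le\sqrt{2c}$. The first $\lfloor e^c\rfloor$ tokens each have probability at least $e^{-\omega(c)}$. They contain at least $\frac14e^{c-u^2/2}$ disjoint groups of size $\lfloor e^{u^2/2}\rfloor$. Keep the largest $Z_a$ in each group and apply the AM--GM inequality:
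\begin{equation}\label{eq:F-lower}
F(\sigma)\ge c-\omega(c)+\sigma u-u^2/2-\log4-C_0\sigma .
\end{equation}

On the other hand, $\sum_aq_a^\lambda\le h_K\max_aaq_a^\lambda$, so
\[
E_0(\rho)\le\max_{0\le c\le\Lambda}\{(1+\rho)c-\omega(c)\}+(1+\rho)\log h_K .
\]
The function $(1+\rho)c-\omega(c)+\sigma^2/(2(1+\rho))$ is concave in $c$ and convex in $\rho$. The minimax theorem on $[0,\Lambda]\times[0,\sigma]$ gives
\[
f(\sigma)\le(1+\sigma)\log h_K+\max_{c}\Big\{c-\omega(c)+\min_{0\le\rho\le\sigma}\Big(\rho c+\frac{\sigma^2}{2(1+\rho)}\Big)\Big\}.
\]
Over all $\rho\ge0$, the inner infimum equals $\max_{0\le u\le\sqrt{2c}}(\sigma u-u^2/2)$. The restriction to $\rho\le\sigma$ adds at most $\sigma/2$. Now apply \eqref{eq:F-lower}.
\end{proof}

For fixed $\delta>0$, write $R[U]:=\inf_{\alpha>0}(\delta+U(\alpha))/\alpha$.

\begin{lemma}[from penalties to budgets]\label{lem:legendre}\leavevmode
\begin{enumerate}
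\item[(a)] If $U_2\ge0$, $U_1(1)\le\frac12$, and $U_1(\alpha)\le U_2(\alpha)+A(1+\alpha)$ for all $\alpha$ and some $A\ge0$, then $R[U_1]\le R[U_2]+2A+\frac12$.
\item[(b)] Let $U$ be convex and continuously differentiable with $U(0)=0$, and let $u<R[U]$. Then some $\alpha>0$ satisfies $U'(\alpha)>u$ and $\alpha U'(\alpha)-U(\alpha)<\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $\alpha\ge1$ we have $(\delta+U_2(\alpha))/\alpha\ge R[U_1]-2A$. For $\alpha<1$ we have $(\delta+U_2(\alpha))/\alpha\ge\delta\ge R[U_1]-\frac12$.

(b) If $\alpha U'-U$ first reaches $\delta$ at $\alpha_*$, then $U'(\alpha_*)=(\delta+U(\alpha_*))/\alpha_*>u$, and a slightly smaller $\alpha$ works. If it never reaches $\delta$, any large $\alpha$ works, since $U'(\alpha)\ge U(\alpha)/\alpha\ge R[U]-\delta/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tilt}]
\emph{Reward and budget.} The scores $S_i(a)$ use only coordinates $e$ whose last position is $i$, and these are independent of $Y^{i-1}$. Given the past, the scores are therefore independent centered Gaussians with variance $v_{m_j+1}$.

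The remainder $r(Y)-\sum_iS_i(Y_i)$ consists of coordinates whose last two positions lie in the same stage. The sampler never reads them, so the remainder has mean zero. By the chain rule for KL divergence,
\[
\frac1m\E\,r(Y)\to U'(\alpha),\qquad\frac1m\E\,\KL(\mu_g\|p)\to\alpha U'(\alpha)-U(\alpha).
\]
Here $U(\alpha)=\int_0^1F(\alpha\sqrt{\xi'(s)})\,ds$ for the tokenwise tilt, and $U$ is the left Riemann sum of this integral with $b$ terms for the $b$-stage tilt. The integrand is nondecreasing, so the two differ by at most $F(\alpha\sqrt d)/b\le\alpha$. Lemmas~\ref{lem:token} and~\ref{lem:legendre}(a) give $R[U]\ge\Rseq(\delta)-O(\log(2+\Lambda))$, and Lemma~\ref{lem:legendre}(b) supplies $\alpha$.

\emph{Stability.} Let $p$ have order $n\ge1$, fix $b$, and take $t=m^{-1/2}$. Couple the runs on $g$ and $g'$ maximally at each token. We show by induction on $j$ that the first $m_j$ positions contain $o(m)$ disagreements in expectation.

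Suppose this holds for $j$, and let $A$ be the number of agreements among those positions. For $m_j<i\le m_{j+1}$,
\[
\E\big(S_i(a)-S_i'(a)\big)^2=2v_{m_j+1}-2e^{-t}\,\E\,v_{A+1}\to0 .
\]
The softmax map is Lipschitz. So the probability that the runs agree at the $n$ positions before $i$ and disagree at $i$ is at most some $\tau_m\to0$, uniformly over the stage.

Given any past, the runs agree at $i$ with probability at least a constant $c>0$ independent of $m$. Indeed $q_K>0$, and the $2K$ scores have variance at most $d$, so they are all bounded by a constant with probability at least $\frac12$. A window of $kn$ positions just before $i$ thus contains $n$ consecutive agreements, except with probability $(1-c^n)^k$. If it does and the runs disagree at $i$, then the first disagreement after those agreements is an event of the kind bounded by $\tau_m$. For $m_j+kn<i\le m_{j+1}$ we conclude that
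\[
\Prb(Y_i\ne Y_i')\le(1-c^n)^k+(kn+1)\tau_m .
\]
Letting $m\to\infty$ and then $k\to\infty$ completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
Both arguments are standard; see \citet{gjw} and \citet{hs-lip}.

(a) Let $D=o(m)$, $D\ge1$, bound the degree. Take $t=(mD)^{-1/2}$ and use the same seed for both runs. The Hermite expansion gives
\[
\E\|P(g,\varpi)-P(g',\varpi)\|^2\le2(1-e^{-Dt})\,\E\|P\|^2=o(m).
\]
Since $2|Y\setminus Y'|=\|\one_Y-\one_{Y'}\|^2$, the claim follows from the triangle inequality.

(b) Take $t=m^{-1/2}$. The expected reward of a product policy $\pi\in\mathbb R^{mK}$ is $\sum_kc_k\langle T_k,\pi^{\otimes k}\rangle$, where $T_k$ is the symmetric tensor with entries $g_e/k!$ on partial responses $e$ and zeros elsewhere. A net argument shows that, with probability tending to one, $T_k$ has injective norm $O(\sqrt m)$ and $T_k-T_k'$ has injective norm $O(\sqrt{tm})$.

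We have $c_k=O(m^{(1-k)/2})$ and $\|\pi\|\le\sqrt m$. So the gradient is $O(1)$-Lipschitz in $\pi$, and it changes by $O(\sqrt{tm})$ when $g$ is replaced by $g'$. After $o(\log m)$ steps the two policies satisfy $\|\pi-\pi'\|\le m^{o(1)}\sqrt{tm}$. Coupling each position maximally gives at most $\sqrt{mK}\,\|\pi-\pi'\|=o(m)$ expected disagreements.
\end{proof}

\section{Proofs of Properties of Best-of-$N$}\label{app:bon}

\begin{proof}[Proof of Theorem~\ref{thm:bon}]
By Lemmas~\ref{lem:token} and~\ref{lem:legendre}(a), we may choose $C$ so that $\underline R<R[F]$. By Lemma~\ref{lem:legendre}(b), there are $\alpha$ and $\delta'$ with $F'(\alpha)>\underline R$ and $\alpha F'(\alpha)-F(\alpha)<\delta'<\delta$.

Let $r_1(y)=\sum_iZ_{i,y_i}$ be a linear reward with independent standard Gaussian coefficients, and let $\mu$ be its tokenwise tilt with parameter $\alpha$. Under the joint law of the coefficients and $\tilde Y\sim\mu$, Assumption~\ref{ass:profile} makes $r_1(\tilde Y)$ and $\log(\mu(\tilde Y)/p(\tilde Y))$ sums of $m$ i.i.d.\ terms. Their means per term are $F'(\alpha)$ and $\alpha F'(\alpha)-F(\alpha)$. So, with probability tending to one over the coefficients, the set
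\[
\mc S=\{y:\ r_1(y)\ge m\underline R,\ \ \mu(y)\le e^{m\delta'}p(y)\}
\]
has $\mu(\mc S)\ge\frac12$, and hence $p(\mc S)\ge\frac12e^{-m\delta'}$. One of the $N$ draws from $p$ then lies in $\mc S$ with probability tending to one.

The inequality of \citet{slepian} states that, of two centered Gaussian vectors with equal variances, the one with entrywise smaller covariances has the stochastically larger maximum. The rewards $r$ and $r_1$ both have variance $m$, and their covariances satisfy $V(|y\cap y'|)\le|y\cap y'|$. Applying the inequality conditionally on the $N$ draws gives $\Prb(r(Y)\ge m\underline R)\to1$. Finally, $r(Y)$ is at least the reward of the first draw, whose negative part has mean $O(\sqrt m)$. This gives the bound in expectation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zipf}]
Write $u=1+\rho$. For $s\ge0$ we have $K^{(1-s)_+}\le\sum_{a\le K}a^{-s}\le h_KK^{(1-s)_+}$. Therefore
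\[
-\log h_K\le E_0(\rho)-(u-\bar z)_+\Lambda\le u\log h_K .
\]
The function $(u-\bar z)_+\Lambda+\sigma^2/(2u)$ is minimized over $u\ge1$ at $u=\max\{\bar z,\sigma/\sqrt{2\Lambda}\}$. It follows that
\[
f(\sigma)=\bar z\Lambda\,\psi\Big(\frac{\sigma}{\bar z\sqrt{2\Lambda}}\Big)+O\big((\bar z+\sigma)\log h_K\big),\qquad\psi(x):=\max_{0\le c\le1}\{2x\sqrt c-c\}.
\]
Substitute $\alpha=\beta\bar z\sqrt{2\Lambda}$ and apply Lemma~\ref{lem:legendre}(a) in both directions:
\[
\frac{\Rseq(\delta)}{\sqrt{2\Lambda}}\to\inf_{\beta>0}\frac{\theta+\int_0^1\psi(\beta\sqrt{\xi'(s)})\,ds}{2\beta}.
\]
By the definition of $\psi$, the right side is at least $\int\sqrt{\xi'c}$ for every feasible $c$. For $\theta<1$, equality holds at $c=\min\{1,\beta^2\xi'\}$, with $\beta$ chosen so that $\int c=\theta$. For $\theta\ge1$, it holds at $c=1$ as $\beta\to\infty$. The formula for $\Ropt$ is the case $\xi'=1$.

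By Cauchy--Schwarz, $\int\sqrt{\xi'c}\le\sqrt{\min\{\theta,1\}}$, with equality if and only if $c=\min\{\theta,1\}\,\xi'$ almost everywhere. This $c$ is feasible if and only if $d\min\{\theta,1\}\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chaos}]
By Corollary~\ref{cor:zipf}, $\Ropt(\delta)-\Rseq(\delta)$ is at least a positive constant times $\sqrt\Lambda$ for large $K$. So we can fix $\gamma$ such that $\underline R>R_*$ for all large $K$, with $\underline R$ as in Theorem~\ref{thm:bon} and $R_*$ as in Lemma~\ref{lem:peel}. The reward per token of $\phi_{m\delta}$ is at least $\underline R-o(1)$, so by the proof of Theorem~\ref{thm:converse} it is not stable.

Now apply Appendix~\ref{app:converse} to best-of-$N$. Since $\pi_N\le e^{m\delta}p$, Lemma~\ref{lem:peel} gives
\[
\Prb\big(\mc U,\ Y\in\mc P_g,\ r(Y)\ge m\underline R\big)\le e^{m\delta-m\alpha\underline R}\;\E\Big[\one_{\mc U}\sum_{y\in\mc P_g}p(y)e^{\alpha r(y)}\Big]\le e^{-m\alpha(\underline R-R_*)}\to0 .
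\]
By Theorem~\ref{thm:bon} and Lemma~\ref{lem:typical}, $Y$ is therefore typical and contains a large $\kappa$-core with probability tending to one. Lemma~\ref{lem:unstable} gives the claim with $\eta_0=\eta/2$.
\end{proof}

\end{document}
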